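# Who Must Take Part in Decentralized Certified Unlearning? A Steiner-Tree Law for Every Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client of a decentralized network deletes data, every peer that is not contacted keeps the messages it saw during training. We determine how many clients must be contacted to certify these views, on every connected graph and up to logarithmic factors. We consider high-dimensional, smooth, strongly convex losses with condition number $\kappa$, and heterogeneous data. At statistical accuracy, the cost of deleting one record is the diameter plus the expected size of the smallest subtree joining $\kappa$ random clients. For $m$ records the subtree joins $\kappa m$ clients, sampled with a discount on remote ones. For $N\ge\kappa m$ clients, this gives $\kappa m$ participants on complete graphs and expanders, $\sqrt{N\kappa m}$ on the square grid, and $N$ on the ring. Our algorithm is exact and adds no noise. Our lower bound holds for $(\varepsilon,\delta)$ certificates on joint views and for arbitrary interactive protocols with polynomial training communication, with no restriction to gradient methods. On graphs of polylogarithmic diameter it also holds for certificates on single views.

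## 1. Introduction

A deletion request in a decentralized network arrives at one client, but the deleted records have already influenced messages held by many others. Retraining repairs all of these messages by waking the whole network. Differentially private training needs no repair, but its error grows with the dimension and the forget-set size.

Lamri and Maniatakos [1] proposed certifying unlearning on the *views* of clients. They asked whether unlearning on a fixed graph can avoid involving all clients, how decentralization affects deletion capacity, and whether decentralized differential privacy (DDP) is a good certifier. They studied these questions through one random-walk algorithm on the complete graph. We study the best possible algorithm on every graph.

The obstacle is that clients must evaluate their losses near the global optimum, and knowing where that optimum lies means knowing something about other clients' records. A loss with condition number $\kappa$ can force $\kappa$ separate regions of the graph to acquire this knowledge. A deletion must then reach many of those regions, and every relay on the way takes part.

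Our **contributions** are the following.

- *Formulation.* We define the participation of a view-certified protocol, and a Steiner-tree parameter $S$ of the graph (Section 3).
- *Algorithm.* We give an exact protocol with participation $\widetilde O(S)$ on every graph and in every dimension (Theorem 5.2).
- *Lower bound.* In high dimension, every accurate protocol with polynomial or quasi-polynomial training communication has participation $\widetilde\Omega(S)$ (Theorem 5.3). Local computation, message contents and unlearning communication are unrestricted.
- *Deletion capacity.* Inverting these bounds gives the deletion capacity under a participation budget (Section 5.4).

## 2. Related Work

**Decentralized unlearning.** View-based privacy is due to Cyffers and Bellet [2], and [1] adapted it to unlearning. Qiao et al. [3] certify unlearning under gossip, and Wu et al. [4] broadcast a noisy Newton correction to all remaining clients. These works analyze particular algorithms. We know of no earlier characterization of the number of clients that must take part.

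**Certified unlearning.** Deletion capacity was introduced by Sekhari et al. [5]. Sharding [6] and total-variation stability [7, 8] give exact unlearning with partial recomputation. Van Waerebeke et al. [9] use variance reduction for approximate unlearning. Regehr et al. [10] determine the statistical cost of unlearning for smooth strongly convex losses up to a condition-number factor, and leave resource-constrained rates open. Counting gradient evaluations does not settle participation, since one client may compute for a long time on summaries of everyone's data.

**Techniques.** Our algorithm combines SVRG control variates [11], tree-structured variance reduction [12], the reuse of stored tree nodes for unlearning [8], and expected smoothness [13]. Its routes are a form of a priori Steiner tree [14, 15], built from network decompositions [16]. Our lower bound combines tracing attacks [17, 18] with the information argument behind single-server private information retrieval [19]. Hiding random local perturbations in a convex loss follows lower bounds for one-shot distributed learning [20].

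## 3. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ clients, with diameter $\operatorname{diam}$. Each client has $n$ positions, and $M=Nn$. A position $\omega$ either holds a record or is empty. A record is a $\mu$-strongly convex, $\beta$-smooth loss $\ell_\omega:\mathbb R^d\to\mathbb R$. An empty position has $\ell_\omega=0$, and deleting a record empties its position. For a dataset $D$, put
$$
\mathcal L_D(\theta)=\frac1M\sum_\omega\ell_\omega(\theta),\qquad \Delta(\theta)=\mathcal L_D(\theta)-\mathcal L_D(\theta^*),
$$
where $\theta^*$ is the minimizer. We call $D$ *regular* if at least half its positions are occupied and
$$
\frac1M\sum_\omega\|\nabla\ell_\omega(\theta^*)\|^2\le\zeta^2,\qquad \|\theta^*\|\le\zeta/\mu .
$$
The first inequality is the usual bound on heterogeneity at the optimum. The data need not be i.i.d.

**Decentralized formulation.** A training algorithm $\mathcal A$ exchanges messages along edges in synchronous rounds, using public and private coins. A designated *holder* $o\in\mathcal V$ outputs the model, which counts as its last message. The *view* $O_R$ of a set $R$ of clients consists of the public coins and all messages sent or received in $R$. Training *uses $B$ bits* if, for each value of the public coins, there are at most $2^B$ possible transcripts. It is *$\gamma$-accurate* if its output satisfies $\mathbb E\Delta(\theta)\le\gamma$ on every regular dataset.

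A request asks one client $u$ to delete a set $D_f$ of at most $m\le n$ of its records. The unlearning algorithm $\mathcal U$ starts at $u$, and any other client acts only after receiving a message. The *participants* are $u$ and the clients that receive a message, so they form a connected set. Participants may rewrite or erase their views. All other clients keep their training views.

**Definition 3.1 (Certified views).** The pair $(\mathcal A,\mathcal U)$ is *jointly $(\varepsilon,\delta)$-certified* if there is a certifier $\mathcal C$ with the following property. For every regular $D$, every request, every $R\subseteq\mathcal V\setminus\{u\}$ and every event $\mathcal S$, the view $O'_R$ after unlearning satisfies
$$
\mathbb P[O'_R\in\mathcal S]\le e^\varepsilon\,\mathbb P[O_R(\mathcal C(D\setminus D_f))\in\mathcal S]+\delta,
$$
and the same holds with the two views exchanged. The pair is *certified for single observers* if this holds whenever $|R|=1$.

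The single-observer version is Definition 3.3 of [1], applied to everything a client retains. The DDP baseline of [1] is the case in which nobody is contacted.

**Definition 3.2 (Participation).** The participation $K(\mathcal A,\mathcal U)$ is the supremum, over regular datasets and requests, of the expected number of participants.

Set
$$
\kappa=\frac\beta\mu,\qquad \rho=\frac{m\zeta^2}{\mu\gamma M},\qquad k=\kappa\rho .
$$
At the *statistical tolerance* $\gamma=\zeta^2/(\mu M)$, we have $\rho=m$ and $k=\kappa m$.

**Definition 3.3 (Steiner parameter).** Let $\operatorname{St}(v_1,\dots,v_j)$ be the size of the smallest connected set containing $v_1,\dots,v_j$. A distribution $\pi$ on $\mathcal V$ is *admissible* if
$$
\pi(U)\ge\frac{|U|}{4N}\min\Big\{1,\frac{\kappa|U|}N\Big\}\qquad\text{for all }U\subseteq\mathcal V .
$$
Define
$$
S=\operatorname{diam}+\min_{\pi\text{ admissible}}\ \mathbb E_{v_i\overset{\text{i.i.d.}}\sim\pi}\operatorname{St}(v_1,\dots,v_{\lceil k\rceil}).
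$$

The uniform distribution is admissible. Other choices can sample a set of fewer than $N/\kappa$ remote clients less often. When $\rho$ is polylogarithmic, the uniform distribution is optimal up to logarithmic factors on every graph (Remark A.3).

## 4. Algorithm Design

### 4.1 Motivation

In SGD, changing one early record changes every later query. We arrange the computation in a binary tree so that a record affects only the ancestors of the nodes that use it. Each node stores a model and an estimate of the full gradient at that model. Merging two nodes nearly halves the variance of the estimate and needs only $\widetilde O(\kappa)$ fresh records, however many records lie below.

### 4.2 Routes and Sampling

Lemma A.2 supplies a holder $o$, an admissible $\pi$, and connected sets $\Gamma_v$ containing $v$ and $o$. All messages between $o$ and $v$ follow a fixed path in $\Gamma_v$.

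A *slot* is a position drawn independently from the public coins. A *uniform slot* is uniform over all $M$ positions. A *weighted slot* draws $v\sim\pi$ and then a uniform position $\omega$ of $v$. It gives the unbiased gradient estimate
$$
G_\omega(\theta)=\nabla\ell_\omega(\theta)/(N\pi_v).
$$
To query a slot, the holder sends it a point and receives a gradient. The parameters are
$$
\hat\beta=(12+8\ln N)\beta,\qquad \hat\kappa=2\hat\beta/\mu,\qquad H=\max\Big\{1,\Big\lceil\log_2\frac{600\zeta^2}{\beta\gamma}\Big\rceil\Big\},
$$
$$
T_0=\lceil8\kappa\ln(8\kappa)\rceil,\qquad T=\lceil512\hat\kappa\rceil,\qquad b=\lceil48\hat\kappa H\rceil .
$$

**Algorithm 1 (Training).**

1. *Pilot.* Starting at $0$, run $2T_0$ SGD steps of size $1/(4\beta)$ on uniform slots. Let $\theta_0$ be the average of the last $T_0$ query points.
2. *Leaves.* Each leaf of a complete binary tree of height $H$ stores $(\theta_0,g)$, where $g$ averages $\nabla\ell_\omega(\theta_0)$ over $\lceil\kappa\rceil$ fresh uniform slots.
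3. *Merges.* At a node whose children store $(\theta_1,g_1)$ and $(\theta_2,g_2)$, define
$$\widehat G_\omega(x)=G_\omega(x)+\tfrac12\textstyle\sum_{i=1}^2\big(g_i-G_\omega(\theta_i)\big).$$
Starting at $(\theta_1+\theta_2)/2$, run $T$ steps $x\leftarrow x-\widehat G_\omega(x)/(32\hat\beta)$ on fresh weighted slots. Store $(\theta,g)$, where $\theta$ averages the $T$ points at which steps were taken, and $g$ averages $\widehat G_\omega(\theta)$ over $b$ more weighted slots.
4. Output the model stored at the root.

**Algorithm 2 (Unlearning).**

1. Client $u$ erases $D_f$. Call a slot *hit* if it lies in $D_f$. If no slot is hit, stop.
2. If a pilot slot is hit, repeat Algorithm 1 with the same coins.
3. Otherwise, $u$ sends corrected replies for the hit slots. The holder recomputes, from the bottom up, every node whose subtree contains a hit slot. It reuses the other leaf replies, whose query point $\theta_0$ has not changed.
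4. Each sender, relay and receiver overwrites its old copy of every recomputed message.

## 5. Theoretical Analysis

### 5.1 Assumptions and Setup

Throughout, $\kappa\ge2$ and $\rho\ge1$. This covers the statistical tolerance and every smaller one. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(M\kappa\rho)$ and, in lower bounds, of $\log B$. Only the lower bound needs the next assumption.

**Assumption 5.1 (High dimension).** Training uses $B\ge2$ bits, and
$$
d\ge CM^2(N+\log B)(\varepsilon+\log M),\qquad \delta\le\frac cM,\qquad \gamma\le\frac{c\,\zeta^2}{\mu N\log^7B}.
$$

At the statistical tolerance, the last condition says that $n\ge C\log^7B$. Some condition on $d$ is necessary, because private training is accurate in low dimension. Some limit on $B$ is also necessary, because otherwise all records could be sent to the holder.

### 5.2 Exact Unlearning with Few Participants

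**Theorem 5.2 (Upper bound).** *On every connected graph and in every dimension, Algorithms 1 and 2, with rounded messages, have the following properties.*

1. *After any sequence of requests, all views equal those produced by training on the remaining data with the same coins. In particular, the pair is jointly $(0,0)$-certified.*
2. *Training is $\gamma$-accurate and uses $\operatorname{poly}(M,d,\kappa,\rho)$ bits.*
3. *Each request involves $\widetilde O(S)$ clients in expectation, provided the requests are chosen independently of the coins.*

*Proof sketch.* Each merge nearly halves the gradient variance, which gives accuracy. A request affects $\widetilde O(\rho)$ merges in expectation, and hence $\widetilde O(k)$ weighted slots. Their routes overlap almost as much as an optimal Steiner tree. The full proof is in Appendix B.1.

### 5.3 A Matching Lower Bound

**Theorem 5.3 (Lower bound).** *Let $\mathcal A$ be any $\gamma$-accurate training algorithm, and suppose Assumption 5.1 holds.*

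1. *If $(\mathcal A,\mathcal U)$ is jointly $(\varepsilon,\delta)$-certified, then*
$$K(\mathcal A,\mathcal U)\ge\frac{c\,S}{\log^7B\,\log^8N}.$$
2. *If it is $(\varepsilon,\delta)$-certified for single observers, then*
$$K(\mathcal A,\mathcal U)\ge c\Big(\operatorname{diam}+\frac{\min\{N,k\}}{\log^7B}\Big).$$

*Proof sketch.* We give well-separated regions of the graph losses that contain large random tables. The other clients' records determine which entries matter. Accuracy forces a typical region to reveal those entries. Since $B$ bits reveal few entries, the region's view determines short lists of candidates for the blocks of the optimum. A tracing lemma converts these lists into membership tests for many outside records. Deleting such a record forces the region to be contacted. The full proof is in Appendices B.2 and B.3.

### 5.4 Deletion Capacity and Comparison with DDP

Fix the statistical tolerance. Let $m^\star(K)$ be the largest $m\le n$ supported by an accurate, jointly certified protocol with polynomial training communication and participation at most $K$. Under Assumption 5.1, the two theorems give a polylogarithmic factor $\Lambda$ such that
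$$
\max\{m:S\le K/\Lambda\}\ \le\ m^\star(K)\ \le\ \max\{m:S\le K\Lambda\}.
$$

| Topology | Optimal participation ($\kappa m\le N$) | Capacity $m^\star(K)$ |
|---|---|---|
| Polylogarithmic diameter | $\kappa m$ | $K/\kappa$ |
| Grid of fixed dimension $g\ge3$ | $N^{1/g}(\kappa m)^{1-1/g}$ | $(K^g/N)^{1/(g-1)}/\kappa$ |
| Square grid | $\sqrt{N\kappa m}$ | $K^2/(N\kappa)$ |
| Ring or path | $N$ | $0$ if $K<cN$ |

**Table 1.** Rates up to logarithmic factors (see Remark A.3). The first three capacities are capped at $n$. They apply when $K$ is a logarithmic power above the cost of one deletion and a logarithmic power below $N$. When $\kappa m\ge N$, participation is $\widetilde\Theta(N)$ on every graph.

**Interpretation.** These results answer the three questions of [1] for this class of problems.

- A small part of the network can unlearn for everyone exactly when $S$ is small compared with $N$, up to logarithms.
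- Topology affects capacity through the cost of connecting random clients. The forget-set size can be removed from the noise, but it remains in the participation.
- Allowing $\varepsilon,\delta>0$ saves at most logarithmic factors in high dimension. No combination of DDP and later repair improves on exact unlearning by more than that.

## 6. Conclusion and Future Work

We characterized the participation needed for view-certified unlearning of smooth strongly convex models on every fixed graph. The lower bound uses heterogeneous data, dimension polynomial in $M$, and losses too long to transmit in full. It also uses the fact that uncontacted clients keep their views. Our algorithm places the coordination at one client, and it minimizes participants rather than messages.

The optimal participation remains open in intermediate dimensions, for i.i.d. data, and when clients erase their transcripts immediately after training. For single observers, our bounds match on graphs of polylogarithmic diameter and on rings, but not on grids. There, clients with identical data might conceal queries through multi-server private information retrieval [19].

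## Appendix A. Graph and Tracing Tools

### A.1 Separated Regions and Routes

**Definition A.1 (Scatter).** A *scatter* consists of an integer $r\ge0$ and regions $R_1,\dots,R_J\subseteq\mathcal V$ of a common size $s\ge1$. Their $r$-neighborhoods must be pairwise disjoint and contain at most $N/2$ clients in total. With $p=s/N$ and $P=Jp$, its value is
$$
\operatorname{val}=(r+1)\,J\,\min\big\{1,\ kp\min\{1,\kappa P\}\big\}.
$$
Let $\Phi$ be the largest value of a scatter.

A connected set that meets $R_j$ and leaves its $r$-neighborhood contains at least $r+1$ clients of that neighborhood. In particular, $(r+1)J\le N/2$. Also $r+1\le\operatorname{diam}$, since some client lies outside the neighborhoods. Taking $r=0$, $s=1$ and $J=\lfloor N/2\rfloor$ gives a scatter of singletons with
$$
\operatorname{val}\ge\min\{N,k\}/9. \tag{1}
$$

**Lemma A.2 (Routes).** *There are a holder $o$, an admissible $\pi$ with $\pi_v\le4/N$, and connected sets $\Gamma_v\ni v,o$ of size $O(\operatorname{diam}\cdot\log N)$ such that, with $W_y=\{v:y\in\Gamma_v\}$,*
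$$
\operatorname{load}:=\sum_{y\in\mathcal V}\min\{1,k\pi(W_y)\}\le C\log^8N\,(\Phi+\operatorname{diam}).
$$
*Moreover,*
$$
c\,(\Phi+\operatorname{diam})\le S\le C\log^8N\,(\Phi+\operatorname{diam}). \tag{2}
$$

*Proof.* **Step 1: Nested clusters.** Any graph on at most $N$ vertices can be partitioned into clusters of radius at most $\log_2N$, colored with at most $1+\log_2N$ colors, so that adjacent clusters have different colors [16]. To see this, grow a ball until the next layer fails to double it. Color the ball, set that layer aside, and repeat in the rest of the graph. One color covers at least half the vertices, and the next color is used on those set aside.

Let $q=\lceil6\log_2N\rceil+1$, $r_0=0$ and $r_i=q^{i-1}$ for $i\ge1$. Level $0$ consists of singletons, all of one color. To form level $i$, join two level-$(i-1)$ clusters when their distance is at most $2r_i$, decompose this auxiliary graph, and take unions.

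By induction, level-$i$ clusters have diameter at most $r_{i+1}$ in $\mathcal G$. Those of one color have disjoint $r_i$-neighborhoods. At the first level with $r_{i+1}\ge N$, use the single cluster $\mathcal V$ and stop.

Choose a representative in each cluster, and let $o$ represent $\mathcal V$. The *link* of any other cluster is a shortest path from its representative to that of its parent. A level-$i$ link has at most $\min\{\operatorname{diam}+1,\,2q^2(r_i+1)\}$ vertices. Let $\Gamma_v$ be the union of the links of the clusters containing $v$.

**Step 2: The distribution.** Group the clusters below the top into *buckets* by level, color and size range $[s,2s)$, where $s$ is a power of two. There are $Q_0=O(\log^3N)$ buckets. Identifying a bucket with its union $U$, set
$$
f_v=\min_{U\ni v}\min\{1,Q_0\kappa|U|/N\}.
$$
Fix a nonempty $W\subseteq\mathcal V$. Buckets with $|U|<|W|/(2Q_0)$ cover less than half of $W$. Every other client of $W$ has $f_v\ge\min\{1,\kappa|W|/(2N)\}$. Therefore
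$$
\sum_{v\in W}f_v\ge\tfrac14|W|\min\{1,\kappa|W|/N\}.
$$
In particular, $\sum_vf_v\in[N/4,N]$. Hence $\pi=f/\sum_vf_v$ is admissible and $\pi_v\le4f_v/N$.

**Step 3: The load.** By subadditivity, the load is at most the sum over clusters $A$ of $|\operatorname{link}(A)|\min\{1,k\pi(A)\}$. A bucket with one cluster contributes at most $\operatorname{diam}+1$.

In a level-$i$ bucket with $J_0\ge2$ clusters, keep the $J=\lfloor J_0/2\rfloor\ge J_0/3$ clusters with the smallest $r_i$-neighborhoods, and shrink each to $s$ clients. This is a scatter. Since $|U|\le6sJ$, every cluster $A$ of the bucket satisfies
$$
\pi(A)\le48\,Q_0\,p\min\{1,\kappa P\}.
$$
The bucket thus contributes $O(q^2Q_0\Phi)$. Summing over buckets proves the load bound.

**Step 4: Comparison with $S$.** The union of the routes of $\lceil k\rceil$ samples from $\pi$ is connected and has expected size at most $2\operatorname{load}$. This gives the upper bound in (2).

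For the lower bound, fix a scatter and any admissible distribution. Apply admissibility to the union of the $\lceil J/2\rceil$ lightest regions. It follows that at least $J/2$ regions each have mass at least $p\min\{1,\kappa P\}/8$. So the number $Z$ of regions met by the samples satisfies $(r+1)\mathbb EZ\ge c\operatorname{val}$. Finally, $\operatorname{St}\ge(r+1)(Z-1)$ and $r+1\le\operatorname{diam}$. Thus $S\ge c\operatorname{val}$, and $S\ge\operatorname{diam}$ by definition. ∎

**Remark A.3 (Evaluating $S$).** By admissibility, fewer than $N/\kappa$ clients have $\pi_v<1/(4N)$. Replacing $\pi$ by the uniform distribution therefore gives load at most $4\operatorname{load}+\rho\max_v|\Gamma_v|$. This proves the claim after Definition 3.3.

By (1) and (2), $S\ge c\min\{N,k\}$. Also $\operatorname{diam}\le S\le C\min\{N,k\operatorname{diam}\}$. These bounds give the first and last rows of Table 1, and the case $k\ge N$.

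For a $g$-dimensional grid with $k\le N$, use $\Theta(k)$ subcubes of side $\Theta((N/k)^{1/g})$. Joining their corners and attaching the samples costs $O(k(N/k)^{1/g})$. Conversely, shrinking a constant fraction of the subcubes by a constant factor gives a scatter whose value has this order.

### A.2 Tracing from a Lipschitz Test

Standard tracing arguments start from an accurate estimate of a mean. A view may contain only a list of candidates, so we need a version for any Lipschitz test that recognizes the mean.

**Lemma A.4 (Tracing).** *In $\mathbb R^{d_0}$, let $\nu\sim\mathcal N(0,\tau^2\mathrm{Id})$, and let $\xi_1,\dots,\xi_I,X'$ be independent standard Gaussians, independent of $\nu$, with $I\le d_0$. Let $O$ be a randomized function of the vectors $z_i=\nu+\xi_i$, and let $0<\delta'\le1/2$.*

*Suppose that for each $i$ there is a random variable $O^{(i)}$ such that $(O^{(i)},\nu)$ is independent of $\xi_i$ and, for all events $\mathcal S$,*
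$$
\mathbb P[(O,\nu,\xi_i)\in\mathcal S]\le p_i+e^\varepsilon\,\mathbb P[(O^{(i)},\nu,\xi_i)\in\mathcal S]+\delta'. \tag{3}
$$
*Suppose also that $O$ determines a uniformly bounded, $1$-Lipschitz function $\psi_O$ with*
$$
\mathbb E[\psi_O(\nu/\tau)-\psi_O(X')]\ge\sqrt{d_0}/1024. \tag{4}
$$
*If $d_0\ge C(\tau I)^2(\varepsilon+\ln(1/\delta'))$ and $\delta'\le c/(I\tau^2)$, then $\sum_ip_i\ge c/\tau^2$.*

*Proof.* Convolving with an arbitrarily narrow Gaussian changes (4) arbitrarily little, so we may take $\psi_O$ smooth with bounded derivatives. Put
$$
X=\nu/\tau,\qquad X_s=sX+\sqrt{1-s^2}\,X',\qquad F(x,x')=\mathbb E[\psi_O(x')\mid X=x].
$$
Gaussian integration by parts gives
$$
\frac{d}{ds}\mathbb EF(X,X_s)=\sum_a\mathbb E\,\partial_{x_a}\partial_{x'_a}F(X,X_s)=\tau\,\mathbb E\Big\langle\nabla\psi_O(X_s),\sum_i\xi_i\Big\rangle .
$$
The second equality differentiates the Gaussian likelihood of $(z_i)$ in $x$.

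Draw $s$ uniformly from $[0,1]$, and define the scores $a_i=\langle\nabla\psi_O(X_s),\xi_i\rangle$. The left side of (4) then equals $\tau\,\mathbb E\sum_ia_i$.

If $O$ is replaced by $O^{(i)}$, the score $a_i$ is conditionally a centered Gaussian of variance at most $1$. Let $\lambda=\sqrt{2\varepsilon+2\ln(1/\delta')}$. Applying (3) conditionally on $(s,X')$ gives $\mathbb P[a_i>\lambda]\le p_i+2\delta'$.

Let $\Xi$ be the matrix with rows $\xi_i$. The standard Gaussian matrix bound gives $\mathbb E\|\Xi\|_{\rm op}^2\le(\sqrt{d_0}+\sqrt I)^2+1\le5d_0$. Since $\sum_ia_i^2\le\|\Xi\|_{\rm op}^2$, Cauchy–Schwarz yields
$$
\frac{\sqrt{d_0}}{1024\,\tau}\le I\lambda+\mathbb E\Big[\sqrt{\#\{i:a_i>\lambda\}}\ \|\Xi\|_{\rm op}\Big]\le I\lambda+\sqrt{5d_0\Big(\sum_ip_i+2I\delta'\Big)} .
$$
The conditions on $d_0$ and $\delta'$ absorb the terms $I\lambda$ and $2I\delta'$. ∎

**How a certificate gives (3).** In both applications, $z_i$ occurs only in a group of $m$ records at one client outside a set $R$. The dataset is regular on an event $E$ determined by $(z_i)$.

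Let $O$ be the training view of $R$. Let $O^{(i)}$ be the certifier's view when group $i$ is deleted, so that $(O^{(i)},\nu)$ is independent of $\xi_i$. Let $p_i$ be the probability that $E$ holds and this request contacts $R$.

If $R$ is not contacted, its view is unchanged. Applying Definition 3.1 to each dataset in $E$ and integrating gives (3) for any $\delta'\ge\delta+\mathbb P[E^c]$. We will have
$$
I\le M,\qquad I\tau^2\le CM,\qquad \mathbb P[E^c]\le(M+1)e^{-d_0/8}.
$$
So the numerical conditions of the lemma hold with $\delta'=2c/M$ once $d_0\ge C'M^2(\varepsilon+\log M)$ and $\delta\le c/M$.

We also use a small-ball estimate. Bounding the density by its maximum shows that, for a standard Gaussian in $\mathbb R^t$,
$$
\text{every ball of radius }\sqrt t/4\text{ has mass at most }(\sqrt e/4)^t\le2^{-t}. \tag{5}
$$

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 5.2

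The schedule of messages depends only on the public coins. Their contents are deterministic functions of the coins and the data. Algorithm 2 recomputes every message that can change, which proves part 1.

For part 2, let $D$ be regular. Then $\mathcal L_D$ is $\bar\mu$-strongly convex with $\bar\mu=\mu/2$.

**Step 1: Weighted gradients.** Let $b_v$ be the average, over the positions of client $v$, of
$$
\ell_\omega(\theta)-\ell_\omega(\theta^*)-\langle\nabla\ell_\omega(\theta^*),\theta-\theta^*\rangle .
$$
Then $\frac1N\sum_vb_v=\Delta(\theta)$ and $0\le b_v\le\frac\beta2\|\theta-\theta^*\|^2\le2\kappa\Delta(\theta)$.

By admissibility, the $i$-th smallest value of $\pi$ satisfies $1/(N\pi_{(i)})\le4+4N/(\kappa i)$. Co-coercivity of smooth convex functions now gives
$$
\mathbb E\|G_\omega(\theta)-G_\omega(\theta^*)\|^2\le\frac{2\beta}N\sum_v\frac{b_v}{N\pi_v}\le2\beta\Big(4+8\sum_{i\le N}\frac1i\Big)\Delta(\theta)\le2\hat\beta\Delta(\theta). \tag{6}
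$$

**Step 2: The pilot and leaves.** A uniform slot satisfies $\mathbb E\|\nabla\ell_\omega(x)\|^2\le4\beta\Delta(x)+2\zeta^2$. One pilot step from $x$ to $x^+$ therefore obeys
$$
\mathbb E\|x^+-\theta^*\|^2\le\Big(1-\frac1{8\kappa}\Big)\|x-\theta^*\|^2-\frac{\Delta(x)}{4\beta}+\frac{\zeta^2}{8\beta^2}.
$$
After $T_0$ steps, the expected squared distance is at most $2\zeta^2/(\beta\mu)$. Summing over the next $T_0\ge16\kappa$ steps and using convexity gives $\mathbb E\Delta(\theta_0)\le\zeta^2/\beta$.

For a node of height $h$ storing $(\theta,g)$, write
$$
e=g-\nabla\mathcal L_D(\theta),\qquad a_h=\mathbb E\Delta(\theta),\qquad V_h=\mathbb E\|e\|^2 .
$$
At the leaves, $a_0\le\zeta^2/\beta$, $V_0\le6\zeta^2/\kappa$ and $\mathbb E[e\mid\theta_0]=0$.

**Step 3: One merge.** Condition on the two children. Let $\bar e$ be the average of their errors and $\bar\Delta$ the average of their excess losses. The vector $\widehat G_\omega(x)$ has mean $\nabla\mathcal L_D(x)+\bar e$. By (6), its variance is at most $4\hat\beta(\Delta(x)+\bar\Delta)$. Hence
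$$
\mathbb E\|\widehat G_\omega(x)\|^2\le8\hat\beta\Delta(x)+4\hat\beta\bar\Delta+2\|\bar e\|^2 .
$$
Strong convexity and Young's inequality give
$$
\langle\nabla\mathcal L_D(x)+\bar e,\,x-\theta^*\rangle\ge\Delta(x)-\|\bar e\|^2/(2\bar\mu).
$$
With $\eta=1/(32\hat\beta)$, we obtain
$$
\mathbb E\|x^+-\theta^*\|^2\le\|x-\theta^*\|^2-\eta\Delta(x)+\eta\bar\Delta/8+2\eta\|\bar e\|^2/\bar\mu .
$$
The initial squared distance is at most $2\bar\Delta/\bar\mu$. Summing $T$ steps bounds the expected excess loss of the new model by $\bar\Delta/4+2\|\bar e\|^2/\bar\mu$.

The new gradient error is $\bar e$ plus conditionally centered noise from $b$ fresh slots. By induction, sibling errors are centered and independent given $\theta_0$. Thus $\mathbb E\|\bar e\|^2=V_{h-1}/2$, and
$$
a_h\le\frac{a_{h-1}}4+\frac{V_{h-1}}{\bar\mu},\qquad V_h\le\frac{V_{h-1}}2+\frac{4\hat\beta}b(a_h+a_{h-1}).
$$

Put $v_h=(6\zeta^2/\kappa)\,2^{-h}(1+1/H)^h$. We claim that $V_h\le v_h$ and $a_h\le4v_h/\bar\mu$. Both hold for $h=0$. If they hold for $h-1$, then
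$$
a_h\le\frac{2v_{h-1}}{\bar\mu}\le\frac{4v_h}{\bar\mu},\qquad V_h\le\frac{v_{h-1}}2\Big(1+\frac{48\hat\kappa}b\Big)\le v_h .
$$
Consequently $a_H\le131\zeta^2/(\beta2^H)\le\gamma/4$.

**Step 4: Rounding.** Use units in which $\mu=\zeta=1$. On regular data, $\|\nabla\ell_\omega(\theta)\|\le\sqrt M+\kappa(\|\theta\|+1)$, and every weight $1/(N\pi_v)$ is at most $4N$.

The computation consists of $\operatorname{poly}(M,\kappa,\rho)$ gradient evaluations and linear combinations. Each increases the bounds on norms and on rounding errors by at most a polynomial factor. Hence fixed-point messages with polynomially many bits per coordinate never overflow on regular data, and move the output by a vector $w$ with $\beta\|w\|^2\le\gamma/2$. On other data, overflowing values are clipped. Since $\Delta(\theta+w)\le2\Delta(\theta)+\beta\|w\|^2$, part 2 follows. Rounding is deterministic, so part 1 is unaffected.

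**Step 5: Participation.** Since $m/M\le1/N$, a pilot slot is hit with probability at most $2T_0/N$. This case contributes at most $\min\{N,2T_0\}$, which is $\widetilde O(S)$ by (1) and (2).

Each tree node has at most $T+b=\widetilde O(\kappa)$ slots, and each slot is hit with probability at most $4m/M$. For a merge node $a$, let $Z_a$ count the slots in its subtree. Then
$$
\sum_a\min\{1,4mZ_a/M\}\le\min\big\{2^H,\ 8mH2^H(T+b)/M\big\}=\widetilde O(\rho).
$$
Indeed, either $H=1$, or $2^H\le1200\,\rho M/(m\kappa)$.

Suppose the pilot is not hit. A slot of $a$ located away from $u$ is then queried again only if another slot in the subtree of $a$ is hit. That event is independent of the slot's location. So the expected number of repeated slots in $W_y\setminus\{u\}$ is $\widetilde O(k)\,\pi(W_y)$. A client $y\notin\Gamma_u$ participates only if there is such a slot. This case therefore contributes at most $|\Gamma_u|+\widetilde O(\operatorname{load})$, which is $\widetilde O(S)$ by Lemma A.2. ∎

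### B.2 Separated Regions Must Be Contacted

From now on, rescale so that $\mu=\zeta=1$. Then $\rho=m/(\gamma M)$.

**Proposition B.1.** *Let $\mathcal A$ be $\gamma$-accurate, and suppose Assumption 5.1 holds. Fix a scatter, and suppose the certificate of Definition 3.1 holds for each of its regions. Then $K(\mathcal A,\mathcal U)\ge c\operatorname{val}/\log^7B$.*

*Proof.* **Step 1: Parameters.** At every client outside the $r$-neighborhoods, form $\lfloor n/m\rfloor$ disjoint groups of $m$ positions. Let $I$ be the number of groups. Then $N/2\le I\le M/m$, and $\varphi:=Im/M\in[1/4,1]$. Set
$$
t=\lceil\log_2B\rceil+20,\qquad Q=\lceil C'M^2(\varepsilon+\log M)\rceil,\qquad d_0=tQ .
$$
With $C_0=2048^2$, $c_1=1/20480$ and a large absolute constant $C_1$, put
$$
A_x=c_1\min\{\kappa,1/P\},\qquad A_y=c_1\min\{\kappa,1/p\},
$$
$$
h=\min\{1,\kappa P\}\min\{1,\kappa p\},\qquad \tau^2=\max\Big\{\frac{C_0}I,\ \frac{C_1t^7\gamma}h\Big\}.
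$$
Thus $A_x\le A_y$ and $(PA_x)(pA_y)=c_1^2h$. Since $\rho\ge1$, we also have $\operatorname{val}=(r+1)J\min\{1,h\rho\}$.

If $\tau>1$, then either $N<2C_0$, or $\operatorname{val}\le Nh\rho\le C_1t^7Nm/M\le C_1t^7$. In both cases the claim follows from $K\ge1$. We therefore assume $\tau\le1$.

Using $1/p\le N\le2I$ and the assumption on $\gamma$, we get
$$
PA_xA_y\tau^2\le\max\{2c_1^2C_0,\ c_1^2C_1t^7\gamma N\}\le1/50. \tag{7}
$$

**Step 2: The hard losses.** Divide $\mathbb R^t$ into cubic cells of side $1/8$. Choose a smooth, $\frac18$-periodic function $\chi_0:\mathbb R\to[0,1]$ that vanishes near $\frac18\mathbb Z$, equals $1$ at distance at least $1/(160t)$ from $\frac18\mathbb Z$, and satisfies $|\chi_0'|\le Ct$ and $|\chi_0''|\le Ct^2$. Let $\chi(X)=\prod_{a\le t}\chi_0(X_a)$.

For each $j\le J$ and $l\le Q$, let the *table* $w_{jl}$ assign independent uniform signs to the cells. For $X\in\mathbb R^t$ and $Y\in\mathbb R$, define
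$$
g_{jl}(X)=w_{jl}(\operatorname{cell}(X))\,\chi(X),\qquad \Psi_{jl}(X,Y)=\|X\|^2+Y^2-\eta\,g_{jl}(X)\sin Y .
$$
Choose $\eta=c/t^3\le1$ so small that $\eta g_{jl}$ is $1$-Lipschitz and the Hessian of $\Psi_{jl}$ lies between $\mathrm{Id}$ and $3\,\mathrm{Id}$. Both $\Psi_{jl}$ and its gradient vanish at the origin.

Write $\theta=(x,y)$, with blocks $x_1,\dots,x_Q\in\mathbb R^t$ and scalars $y_{jl}$. This uses $(t+J)Q\le d$ coordinates. Any others appear only in the term $\frac12\|\theta\|^2$ and may be ignored. Put
$$
a_x=1+2PA_x,\quad a_y=1+2pA_y,\quad \sigma_x=\frac{\varphi\tau}{10a_x\sqrt{d_0}},\quad \sigma_y^2=\frac{A_x}{A_y}\sigma_x^2 .
$$
Then $a_x,a_y\in[1,2]$ and $c\tau^2/t\le Q\sigma_x^2\le\tau^2$.

Draw $\nu$ and $z_1,\dots,z_I$ as in Lemma A.4, independently of the tables, and let $\bar z$ be the mean of the $z_i$. Fill the positions as follows.

- Each record of group $i$ is $\frac12\|\theta\|^2-\langle x,z_i\rangle/(10\sqrt{d_0})$.
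- Each record in $R_j$ is $\frac12\|\theta\|^2+\phi_j(\theta)$, where $\phi_j=A_x\sigma_x^2\sum_l\Psi_{jl}(x_l/\sigma_x,\,y_{jl}/\sigma_y)$.
- Every other record is $\frac12\|\theta\|^2$.

Each $\phi_j$ is convex and $3A_y$-smooth, and $1+3A_y\le\kappa$. All records are therefore $1$-strongly convex and $\kappa$-smooth.

In the variables $X=x/\sigma_x$ and $Y=y/\sigma_y$, completing the square gives
$$
\mathcal L_D=\text{const}+a_y\sigma_y^2\sum_l\Big\{\frac\varrho2\|X_l-\bar X_l\|^2+\sum_j\Big[\frac{Y_{jl}^2}2-\alpha\,g_{jl}(X_l)\sin Y_{jl}\Big]\Big\}, \tag{8}
$$
where
$$
\bar X=\frac{\bar z}\tau,\qquad \alpha=\frac{pA_y\eta}{a_y}\le1,\qquad \varrho=\frac{a_xA_y}{a_yA_x}.
$$

**Step 3: Regularity.** Let $E$ be the event that $\|z_i\|\le2\sqrt{d_0}$ for all $i$ and $\|\bar z\|\le2\tau\sqrt{d_0}$. The coordinates of $z_i$ have variance at most $2$, and those of $\bar z$ have variance at most $2\tau^2$. Chi-square tails give $\mathbb P[E^c]\le(I+1)e^{-d_0/8}$.

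On $E$, we have $\|\theta^*\|\le\|\nabla\mathcal L_D(0)\|\le\tau/5$. Stationarity in (8) gives $|Y^*_{jl}|\le1$, so $pA_y\|y^*\|^2\le PA_xQ\sigma_x^2\le PA_x\tau^2$. Since $\phi_j$ is smooth and has minimum $0$ at the origin,
$$
\|\nabla\phi_j\|^2\le6A_y\phi_j\le9A_y\big(A_x\|x\|^2+A_y\|y_j\|^2\big).
$$
Hence $\sum_jp\|\nabla\phi_j(\theta^*)\|^2\le18PA_xA_y\tau^2$. Records outside the regions have gradient norm at most $2/5$ at $\theta^*$. By (7), the mean squared gradient is at most $4/25+36/50<1$. Thus $D$ is regular on $E$.

**Step 4: Accuracy reveals the relevant signs.** Since $g_{jl}$ is $(1/\eta)$-Lipschitz, replacing $g_{jl}(X_l)$ by $g_{jl}(\bar X_l)$ changes the braces in (8) by at most
$$
\frac\alpha\eta\|X_l-\bar X_l\|\sum_j|Y_{jl}|\le\frac\varrho2\|X_l-\bar X_l\|^2+\frac{\alpha^2J}{2\varrho\eta^2}\sum_jY_{jl}^2 .
$$
Here $\alpha^2J/(\varrho\eta^2)=(PA_x)(pA_y)/(a_xa_y)\le1/2$.

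For comparison, take $X=\bar X$ and $Y_{jl}=\alpha g_{jl}(\bar X_l)$. Each square bracket in (8) is then at most $-\alpha^2\chi(\bar X_l)^2/4$, because $Y\sin Y\ge3Y^2/4$ for $|Y|\le1$. Therefore every model satisfies
$$
\Delta(\theta)\ge a_y\sigma_y^2\sum_{j,l}\Big[\frac{\alpha^2\chi(\bar X_l)^2}4+\frac{Y_{jl}^2}4-\alpha\,g_{jl}(\bar X_l)\sin Y_{jl}\Big]. \tag{9}
$$

Let $O_j$ be the training view of $R_j$. For a cell $\mathsf c$, put $\hat w_{jl}(\mathsf c)=\mathbb E[w_{jl}(\mathsf c)\mid O_j]$.

For fixed public coins, the event that $R_j$ sees a given transcript is the intersection of two events. One concerns only the data and private coins inside $R_j$, and the other only those outside. The two sides start out independent, so they remain independent given $O_j$.

The event $E$ and the vector $\bar X$ are determined outside $R_j$. The output model is determined by $O_j$ together with the outside variables, whether or not $o\in R_j$. Conditioning on all of these replaces the table in (9) by $\hat w_{jl}$. Using $Y^2/4-\alpha|\hat w||Y|\ge-\alpha^2\hat w^2$, we obtain
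$$
\gamma\ge\mathbb E[\mathbf 1_E\Delta(\theta)]\ge\Delta_0\cdot\operatorname{avg}_{j,l}\Big(\tfrac14\mathbb E[\mathbf 1_E\chi(\bar X_l)^2]-\mathbb E\,\hat w_{jl}(\operatorname{cell}(\bar X_l))^2\Big).
$$
For a large enough $C_1$, the prefactor satisfies
$$
\Delta_0:=a_y\sigma_y^2\alpha^2JQ=\frac{c_1^2h\,\eta^2Q\sigma_x^2}{a_y}\ge\frac{c\,h\tau^2}{t^7}\ge16\gamma .
$$

Each coordinate of $\bar X$ is Gaussian with variance at least $1$. By unimodality, its density modulo $1/8$ is at most $16$. So it lies within $1/(160t)$ of $\frac18\mathbb Z$ with probability at most $1/(5t)$. A union bound gives $\mathbb E[\mathbf 1_E\chi(\bar X_l)^2]\ge1/2$. We conclude that
$$
\operatorname{avg}_{j,l}\ \mathbb E\,\hat w_{jl}(\operatorname{cell}(\bar X_l))^2\ge1/16. \tag{10}
$$

**Step 5: Few signs can be revealed.** The signs are independent of one another and of the public coins. Pinsker's inequality and the chain rule for mutual information give
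$$
\frac12\sum_{\mathsf c}\mathbb E\,\hat w_{jl}(\mathsf c)^2\le\sum_{\mathsf c}\mathrm{MI}(w_{jl}(\mathsf c);O_j)\le\mathrm{MI}(w_{jl};O_j)\le B\ln2 .
$$
Thus the list $\Lambda_{jl}=\{\mathsf c:\hat w_{jl}(\mathsf c)^2\ge1/32\}$ has expected size at most $64B$. By (10), it contains $\operatorname{cell}(\bar X_l)$ with average probability at least $1/32$.

Replace the list by the empty set whenever its size exceeds $2^{12}B$. By Markov's inequality, the average probability of containing $\operatorname{cell}(\bar X_l)$ remains at least $1/64$. Each list is a function of $O_j$ alone.

**Step 6: Short lists give a tracing test.** Draw $j$ uniformly, set $O=(j,O_j)$, and define
$$
\psi_O(X)=\frac1{\sqrt Q}\sum_{l=1}^Q\Big(\frac{\sqrt t}8-\operatorname{dist}\big(X_l,\textstyle\bigcup\Lambda_{jl}\big)\Big)_+ .
$$
An empty list contributes zero. This function is bounded and $1$-Lipschitz. We have three estimates.

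- Step 5 gives $\mathbb E\psi_O(\bar X)\ge\sqrt{d_0}/512$.
- The choice of $\tau$ gives $\mathbb E\|\bar X-\nu/\tau\|\le\sqrt{d_0/(I\tau^2)}\le\sqrt{d_0}/2048$.
- The $\sqrt t/8$-neighborhood of a cell lies in a ball of radius $\sqrt t/4$. By (5), each summand is nonzero at an independent Gaussian $X'$ with probability at most $2^{12-t}B\le1/256$. Hence $\mathbb E\psi_O(X')\le\sqrt{d_0}/2048$.

Together these give (4). Condition (3) holds with $p_i$ averaged over the regions. Lemma A.4 therefore gives a group $i$ with $p_i\ge c/(I\tau^2)$.

The client holding this group lies outside all the $r$-neighborhoods. Every region that its request contacts accounts for $r+1$ participants, and these sets are disjoint. Since $I\le M/m$,
$$
K\ge(r+1)Jp_i\ge c\,(r+1)J\min\{1,h\rho/t^7\}\ge c\operatorname{val}/t^7. \qquad∎
$$

### B.3 The Diameter Term and Proof of Theorem 5.3

**Proposition B.2.** *Under Assumption 5.1, a $\gamma$-accurate pair certified for single observers has $K(\mathcal A,\mathcal U)\ge c\operatorname{diam}$.*

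*Proof.* Choose a client $u$ at distance at least $\operatorname{diam}/2$ from the holder, and form $I=\lfloor n/m\rfloor$ groups of $m$ positions there. Draw $\nu$ and $z_i$ as in Lemma A.4, with $d_0=d$ and $\tau^2=C_2/I$ for a large absolute constant $C_2$.

Give group $i$ the loss
$$
\tfrac12\|\theta\|^2-\alpha\langle\theta,z_i\rangle,\qquad \alpha^2=\frac N{16(1+\tau^2)d},
$$
and give every other position the loss $\frac12\|\theta\|^2$. Then $\theta^*=\alpha\varphi\bar z$, where $\varphi=Im/M\in[1/(2N),1/N]$.

Let $E$ be the event that $\|z_i\|^2\le2(1+\tau^2)d$ for all $i$, so $\mathbb P[E^c]\le Ie^{-d/8}$. On $E$, both $\|\theta^*\|^2$ and the mean squared gradient at $\theta^*$ are at most $\varphi N/8\le1$. Hence $D$ is regular.

The holder's view $O$ determines $\widehat X=\theta/(\alpha\varphi\tau)$. Accuracy gives
$$
\mathbb E\big[\mathbf 1_E\|\widehat X-\bar z/\tau\|^2\big]\le\frac{2\gamma}{(\alpha\varphi\tau)^2}\le128\Big(\gamma N+\frac{\gamma NI}{C_2}\Big)d\le\frac d{10^4},
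$$
because $\gamma N\le c$ and $\gamma NI\le1/\rho\le1$. Also $\mathbb E\|\bar z/\tau-\nu/\tau\|^2=d/C_2$.

Take $\psi_O(X)=(\sqrt d/4-\|X-\widehat X\|)_+$. The preceding bounds give $\mathbb E\psi_O(\nu/\tau)\ge\sqrt d/8$, while (5) gives $\mathbb E\psi_O(X')\le\sqrt d/16$. By Lemma A.4, some request contacts the holder with probability at least $c/(I\tau^2)=c/C_2$. When it does, at least $\operatorname{diam}/2$ clients participate. ∎

*Proof of Theorem 5.3.* A joint certificate covers the regions of every scatter. Propositions B.1 and B.2 therefore give $K\ge c(\Phi+\operatorname{diam})/\log^7B$, and part 1 follows from (2). A single-observer certificate covers the scatter of singletons in (1). Applying Proposition B.1 to that scatter, together with Proposition B.2, proves part 2. ∎
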